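# Distributed-boundary optimal control problems driven by complementarity systems with discontinuous penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which features of a penalty survive in the limit of a penalized optimal control problem. The state solves a double obstacle problem with a nonhomogeneous quasilinear operator and mixed boundary conditions. The penalties are nondecreasing functions of the signed constraint violation. They may jump, provided that their absolute values are lower semicontinuous. First, for measurable obstacles separated by zero, we identify the limit in measure of the penalty forces. Then we consider costs that are convex integrals in the distributed control, and we assume that each obstacle is either piecewise regular or penalized with uniformly bounded jumps. We compute the Γ-limit of the penalized control problems and show that it depends on the penalties only through the limit $R$ of their ranges. The minimal values converge to the correct one for all admissible data if and only if $R=\mathbb R$. Finally, we treat the power penalty of Cen, Haddad, Nguyen and Zeng. Depending on the scaling of its parameters, the limit is the original problem, a problem with an additional cost or, for a regular lower obstacle, a problem in which that obstacle has become a state constraint.

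**Keywords** Simultaneous optimal control problem · Complementarity problem · Discontinuous penalty · Γ-convergence · Kato's inequality

**Mathematics Subject Classification** 49J20 · 49J40 · 49J45 · 35J87 · 90C33

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with outer normal $\mathbf n$. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, the first of which has positive measure. We fix $1<p<\infty$, two obstacles $u_*\le0\le u^*$, and an operator
$$\mathcal Au:=-\operatorname{div}a(x,\nabla u)+g(x,u).$$
The controls $f$ and $b$ act through the following system.

**Problem 1** *Find $u,\mu,Z\colon\Omega\to\mathbb R$ such that*
$$\begin{aligned}
&\mathcal Au+\mu-Z=f,\qquad u_*\le u\le u^*&&\text{in }\Omega,\\
&\mu\ge0,\quad Z\ge0,\quad \mu(u-u^*)=Z(u-u_*)=0&&\text{in }\Omega,\\
&u=0&&\text{on }\Gamma_1,\\
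&-a(x,\nabla u)\cdot\mathbf n=b&&\text{on }\Gamma_2,\\
&-a(x,\nabla u)\cdot\mathbf n\in\partial\phi(x,u)&&\text{on }\Gamma_3.
\end{aligned}$$

A penalty method replaces the reaction $\mu-Z$ by $\gamma(\omega_0(x,u))$, where $\gamma$ is nondecreasing and
$$\omega_0(x,s):=(s-u^*(x))^+-(u_*(x)-s)^+$$
is the signed violation of the constraints. Building on Duan-Wang-Zhou [17], Cen-Haddad-Nguyen-Zeng [10] studied the optimal control of Problem 1 with the power penalty
$$\gamma_{\lambda,\varepsilon}(t):=\lambda\Big[\big(|t|^{\frac{p-1}{p}}+\varepsilon\big)^{1/\delta}\chi(t)-\varepsilon^{1/\delta}\Big].\tag{1.1}$$
Here $\lambda,\varepsilon>0$, $\delta\ge1$, $\chi=1$ on $[0,\infty)$ and $\chi=-1$ on $(-\infty,0)$. This function is monotone and vanishes only at zero. However, it jumps at zero and omits all values in $[-2\lambda\varepsilon^{1/\delta},0)$. As a result, the penalized equation is solvable for some controls and not for others. Minimizing over the control-state pairs that do solve it still makes sense, and this leads to our question: *to which problem do such penalized control problems converge, and what does the limit retain of the penalty?*

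Penalization is a standard tool in the control of variational inequalities. Mignot-Puel [21] and Barbu [3] used it to derive optimality conditions, Hintermüller-Kopacka [19] based an algorithm on it, and Alphonse-Wachsmuth [1] related the penalized solution maps to subdifferentials of the limiting map. In these works the penalized equation is solvable for every control, and the limit is the original problem. Discontinuous nonlinearities are usually treated by filling in their jumps, as in Chang [12], which removes the effect studied here. Buttazzo-Dal Maso [8] introduced Γ-limits of control problems with varying state equations. The closest result to ours is due to Christof-Wachsmuth [13], who showed that the control of an obstacle problem with a subharmonic obstacle is equivalent to a state-constrained problem. We use their idea of changing the control on the contact set without changing the state. We know of no earlier work that identifies the limit for discontinuous penalties.

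The paper makes four contributions, under the hypotheses stated in Sects. 3 and 4.

First, for measurable obstacles, we prove that the penalty forces converge in measure to a function $\rho$, the absolutely continuous part of the reaction on the appropriate contact sets (Theorem 10).

Second, let $R$ be the limit of the ranges of the penalties, and assume that each obstacle is either piecewise regular or penalized with uniformly bounded jumps. Then the strong limits of controls with a solvable penalized equation are exactly the controls with $\rho\in R$ a.e. (Theorem 12).

Third, under the same assumption and for costs that are convex integrals in $f$, we compute the Γ-limit of the control problems and the limit of their minimal values (Theorems 15 and 16). Every closed set $R\ni0$ occurs. For $p=2$ and the control cost $\frac12\int_\Omega f^2$, a reaction $\rho$ in a bounded gap $(l,r)$ of $R$ is charged the additional price $\frac12(\rho-l)(r-\rho)$. A reaction in an unbounded gap is forbidden. The assumption on the obstacles cannot be dropped (Example 20).

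Fourth, for (1.1) the limit is governed by $\kappa=\lim2\lambda\varepsilon^{1/\delta}$ (Corollary 18). The method is consistent for all data exactly when $\kappa=0$. In the regime of [10], where $\varepsilon$ is fixed, a regular lower obstacle turns into a state constraint. Thus Theorems 10 and 20 of [10] need a correction, which we describe in Remark 19.

The proofs use Kato's inequality with measures, see Brezis-Ponce [6], and a comparison through convex functions that goes back to Brezis-Strauss [7] and Bénilan-Crandall [5]. We also need the strong locality of $\mathcal A$. For the Laplacian with measure data, see Ambrosio-Ponce-Rodiac [2]. For autonomous operators of $p$-growth and suitably integrable data, locality follows from Sobolev regularity of the flux, see Lou [20] and De Filippis-Kuusi-Mingione [15]. That regularity is unavailable here. We give a direct proof based on the truncation estimates of Bénilan et al. [4], see also Cianchi-Maz'ya [14].

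Section 2 collects the tools and the weak formulation. Section 3 studies the penalized state equation, and Sect. 4 the control problems.

## 2 Mathematical prerequisites

We write $t^\pm=\max\{\pm t,0\}$, $T_k(t)=\max\{-k,\min\{t,k\}\}$ and $p'=p/(p-1)$. The Sobolev exponent is $p^*$, the indicator of $E$ is $1_E$, and $\rightharpoonup$ denotes weak convergence. Integrals without a stated measure are Lebesgue integrals. A *test function* is a nonnegative element of $C_c^\infty$. Radon measures are signed and locally finite, and $\nu=\nu^a\,dx+\nu^s$ is the Lebesgue decomposition. We use four standard facts.

**(F1)** Let $\nu=-\operatorname{div}F+G$ be a Radon measure, where $F\in L^{p'}_{\rm loc}$ and $G\in L^1_{\rm loc}$. If $\zeta$ is a test function, $w\in W^{1,p}_{\rm loc}$ and $|w|\le1$, then
$$\Big|\int F\cdot\nabla(\zeta w)+\int(G-\nu^a)\zeta w\Big|\le\int\zeta\,d|\nu^s|.$$
This is clear for smooth $w$ and follows in general by mollification.

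**(F2)** If $h\in L^1_{\rm loc}$ and $\int h\zeta+\int\zeta\,d|\nu^s|\ge0$ for all test functions, then $h\ge0$ a.e.

**(F3)** (Young measures, [22, Chap. 6].) A bounded sequence in $L^{p'}(\Omega)$ has a subsequence $z_n$ and associated probability measures $\pi_x$ on $\mathbb R$ with the following property. For a Carathéodory function $\Psi$, put $\overline\Psi(x)=\int\Psi(x,y)\,d\pi_x(y)$. Then $\Psi(\cdot,z_n)\rightharpoonup\overline\Psi$ in $L^1$ if this sequence is equi-integrable, and $\liminf\int\Psi(x,z_n)\ge\int\overline\Psi$ if $\Psi\ge0$.

**(F4)** (Lyapunov's theorem, [11, Chap. 16].) If $Q\subset\Omega$ is measurable, $H\in L^1(Q;\mathbb R^2)$ and $\tau\colon Q\to[0,1]$ is measurable, then $\int_EH=\int_Q\tau H$ for some measurable $E\subset Q$.

To state the weak form of Problem 1, set
$$V:=\{v\in W^{1,p}(\Omega)\mid v=0\text{ on }\Gamma_1\},\qquad K:=\{v\in V\mid u_*\le v\le u^*\text{ a.e.}\},$$
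and $\Lambda:=L^{p'}(\Omega)\times L^{p'}(\Gamma_2)$. For $u,v\in V$ and $(f,b)\in\Lambda$, let
$$\langle Au,v\rangle:=\int_\Omega\big(a(x,\nabla u)\cdot\nabla v+g(x,u)v\big),\qquad\varphi(v):=\int_{\Gamma_3}\phi(x,v)\,d\Gamma,$$
$$\mathcal E_{f,b}(u,v):=\langle Au,v-u\rangle+\varphi(v)-\varphi(u)-\int_\Omega f(v-u)+\int_{\Gamma_2}b(v-u)\,d\Gamma.$$

**Problem 2** *Find $u\in K$ such that $\mathcal E_{f,b}(u,v)\ge0$ for all $v\in K$.*

## 3 Solvability and convergence of penalized complementarity problems

The following five hypotheses are in force for the rest of the paper.

$\underline{H(a)}$: $a\colon\Omega\times\mathbb R^N\to\mathbb R^N$ is a Carathéodory map, $C^1$ in $\xi\ne0$, with $a(x,0)=0$ and
$$|\nabla_\xi a(x,\xi)|\le a_5\frac{\vartheta(|\xi|)}{|\xi|},\qquad\nabla_\xi a(x,\xi)y\cdot y\ge\frac{\vartheta(|\xi|)}{|\xi|}|y|^2.$$
Here $\vartheta\in C^1(0,\infty)$ satisfies $a_1\le t\vartheta'(t)/\vartheta(t)\le a_2$ and $a_3t^{p-1}\le\vartheta(t)\le a_4(1+t^{p-1})$, and all $a_i$ are positive.

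$\underline{H(g)}$: $g$ is a Carathéodory function, nondecreasing in $s$, with $|g(x,s)|\le\alpha_g(x)+c_g|s|^{p/q'}$ for some $1<q<p^*$ and $\alpha_g\in L^{q'}(\Omega)$.

$\underline{H(\phi)}$: $\phi$ is a Carathéodory function, convex in $s$, and $\varphi$ is finite and lower semicontinuous on $V$.

$\underline{H(0)}$: $u_*,u^*\colon\Omega\to\mathbb R$ are measurable and $u_*\le0\le u^*$.

$\underline{H(\gamma)}$: The functions $\gamma_n\colon\mathbb R\to\mathbb R$ are nondecreasing, and

(i) $\gamma_n(0)=0$, $|\gamma_n|$ is lower semicontinuous, and $|\gamma_n(t)|\le C_n(1+|t|^{p-1})$;

(ii) $|\gamma_n(t)|\to\infty$ for every $t\ne0$;

(iii) the ranges $R_n:=\gamma_n(\mathbb R)$ converge to a closed set $R$, in the sense that $\operatorname{dist}(y,R_n)\to\operatorname{dist}(y,R)$ for all $y\in\mathbb R$.

We call an obstacle $\psi$ *regular* if there is an open set $\Omega_\psi\subset\Omega$ of full measure such that $\psi\in C^1(\Omega_\psi)$ and $\mathcal A\psi$, computed as a distribution in $\Omega_\psi$, belongs to $L^{p'}(\Omega_\psi)$. Kinks and jumps along a closed null set are thus allowed. The next hypothesis is assumed only where stated.

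$\underline{H(1)}$: Either $u^*$ is regular or $\sup_{n,t}\,[\gamma_n(t+)-\gamma_n(t)]<\infty$. Either $u_*$ is regular or $\sup_{n,t}\,[\gamma_n(t)-\gamma_n(t-)]<\infty$.

***Remark 3*** Hypotheses $H(a)$, $H(g)$ and $H(0)$ are weaker than those of [10], and $H(\phi)$ records the properties of $\varphi$ used there. The semicontinuity in $H(\gamma)$(i) means that $\gamma_n$ is left-continuous on $(0,\infty)$ and right-continuous on $(-\infty,0)$. Condition (iii) always holds along a subsequence, by the Arzelà–Ascoli theorem, and $0\in R$.

The hypotheses are invariant under the reflection $(u,f,b,u_*,u^*)\mapsto(-u,-f,-b,-u^*,-u_*)$, with the other data reflected accordingly. This is what we mean by *symmetry* below.

***Example 4*** (i) Continuous penalties satisfy $H(1)$ and give $R=\mathbb R$.

(ii) The exact penalty $\gamma_n=n\operatorname{sign}$, with $\operatorname{sign}0=0$, gives $R=\{0\}$.

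(iii) Every closed set $R\ni0$ occurs. Let $R_n$ consist of $0$, $\pm n$ and a finite $1/n$-dense subset of $R\cap[-n,n]$. Take a step function $\gamma_n$ with this range that equals $\pm n$ for $\pm t>1/n$.

Integrating $\nabla_\xi a$ along segments gives the usual estimates (see [16])
$$\begin{aligned}
(a(x,\xi)-a(x,\eta))\cdot(\xi-\eta)&\ge c\,\frac{\vartheta(|\xi|+|\eta|)}{|\xi|+|\eta|}|\xi-\eta|^2,\\
|a(x,\xi)-a(x,\eta)|&\le C\,\frac{\vartheta(|\xi|+|\eta|)}{|\xi|+|\eta|}|\xi-\eta|.
\end{aligned}\tag{3.1}$$
Consequently $A\colon V\to V^*$ is bounded, continuous and strictly monotone, and Poincaré's inequality gives $\langle Av,v\rangle\ge c\|v\|_V^p-C\|v\|_V$. Moreover, $A$ is of type $(S)_+$: if $v_n\rightharpoonup v$ and $\limsup\langle Av_n,v_n-v\rangle\le0$, then $v_n\to v$ (see [9, Chap. 2]). By the existence theorem for coercive monotone variational inequalities [18, Chap. II], Problem 2 has a unique solution $S(f,b)$.

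We begin with two local properties of $\mathcal A$. The first is a form of Kato's inequality in which a level set may be split arbitrarily.

**Lemma 5** *Let $U\subset\Omega$ be open, let $v_1,v_2\in W^{1,p}_{\rm loc}(U)$, and suppose that $\nu=\mathcal Av_1-\mathcal Av_2$ is a Radon measure in $U$. Put $F=a(x,\nabla v_1)-a(x,\nabla v_2)$ and $G=g(x,v_1)-g(x,v_2)$. If $t\in\mathbb R$ and $E$ is measurable with $\{v_1-v_2>t\}\subset E\subset\{v_1-v_2\ge t\}$, then for every test function $\zeta$ in $U$,*
$$\int_E\nu^a\zeta+\int\zeta\,d|\nu^s|\ge\int_E(F\cdot\nabla\zeta+G\zeta).\tag{3.2}$$

***Proof*** Apply (F1) with $w=P(v_1-v_2)$, where $P\colon\mathbb R\to[0,1]$ is nondecreasing and Lipschitz, and discard the term $\zeta F\cdot\nabla w\ge0$. Let $P$ tend pointwise to $1_{(t,\infty)}$ or to $1_{[t,\infty)}$. This proves (3.2) for $E_0=\{v_1-v_2>t\}$ and for $E_1=\{v_1-v_2\ge t\}$.

Let $D_E$ be the distribution given by the left side of (3.2) minus the right side. Then $D_{E_0}$ and $D_{E_1}$ are nonnegative measures. Since $F=0$ a.e. on $E_1\setminus E_0$,
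$$D_E=D_{E_0}+(\nu^a-G)1_{E\setminus E_0}\,dx.$$
So $D_E$ has the same singular part as $D_{E_0}$. At almost every point its density equals that of $D_{E_0}$ or that of $D_{E_1}$. Hence $D_E\ge0$. □

**Lemma 6** *Let $U\subset\Omega$ be open, $v\in W^{1,p}_{\rm loc}(U)$ and $\psi\in C^1(U)$. If $\operatorname{div}a(x,\nabla v)$ and $\operatorname{div}a(x,\nabla\psi)$ are Radon measures, then their absolutely continuous parts agree a.e. on $\{\nabla v=\nabla\psi\}$.*

***Proof*** We first prove the following claim. Let $\Theta\in C^1(0,\infty)$ be positive, with $0<c_1\le t\Theta'(t)/\Theta(t)\le c_2$, and put $\Theta(0)=0$ and $\Phi(t)=t\Theta(t)$. Suppose that $w\in W^{1,p}_{\rm loc}$ and $F\in L^{p'}_{\rm loc}$ satisfy
$$|F|\le c_3\Theta(|\nabla w|),\qquad F\cdot\nabla w\ge\Phi(|\nabla w|),\tag{3.3}$$
and that $\nu=-\operatorname{div}F$ is a Radon measure. Then $\nu^a=0$ a.e. on $Y:=\{\nabla w=0\}$.

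*Step 1.* We show that there are $C,s>0$, depending only on $N$ and the $c_i$, such that
$$r^{-N}\int_{B_r}|F|\le C\big(r^{-N}|B_r\setminus Y|\big)^sM,\qquad M:=r^{-N}\int_{B_{2r}}|F|+r^{1-N}|\nu|(B_{2r}),\tag{3.4}$$
whenever $B_{2r}=B_{2r}(x_0)$ is compactly contained in the domain.

We may assume $M>0$. Choose $d$ with $\Theta(d)=M$, and replace $w$, $F$, $\Theta$ by $w(x_0+r\,\cdot)/(rd)$, $F(x_0+r\,\cdot)/M$, $\Theta(d\,\cdot)/M$. This preserves the constants $c_i$ and reduces the proof to $r=M=\Theta(1)=1$. Subtracting a constant, we may also assume that $0$ is a median of $w$ in $B_1$. By (F1), applied to $T_k(w)/k$ and a cut-off function,
$$\int_{B_1}\Phi(|\nabla T_k(w)|)\le Ck\qquad\text{for all }k>0.\tag{3.5}$$

Each of the two functions $z=T_k(w^\pm)$ vanishes on at least half of $B_1$. For $0<\epsilon<1$ we have $\Theta(z)t\le\epsilon\Phi(z)+\epsilon^{-c_2}\Phi(t)$, as one sees by distinguishing $t\le\epsilon z$ from $t>\epsilon z$. The Sobolev–Poincaré inequality therefore gives
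$$\|\Phi(z)\|_{L^{N/(N-1)}(B_1)}\le C\int_{B_1}\Theta(z)|\nabla z|\le C\epsilon\int_{B_1}\Phi(z)+C\epsilon^{-c_2}k.$$
For small $\epsilon$ the first term on the right is absorbed, and we obtain $|B_1\cap\{|w|\ge k\}|\le C\Theta(k)^{-N/(N-1)}$. With (3.5), this yields
$$|B_1\cap\{|\nabla w|>t\}|\le C\Theta(k)^{-N/(N-1)}+\frac{Ck}{t\,\Theta(t)}.$$
For $t\ge1$, choose $k\in[1,t]$ with $\Theta(k)=\Theta(t)^{1-1/(2N)}$. Then $\Theta(t)^{1/(2N)}=\Theta(t)/\Theta(k)\le(t/k)^{c_2}$, so
$$|B_1\cap\{|\nabla w|>t\}|\le C\Theta(t)^{-1-\frac1{2N-2}}+C\Theta(t)^{-1-\frac1{2Nc_2}}.$$
By (3.3), $\|F\|_{L^{1+s_0}(B_1)}\le C$ for some $s_0=s_0(N,c_2)>0$. Since $F=0$ on $Y$, Hölder's inequality gives (3.4).

*Step 2.* Almost every $x_0\in Y$ is a density point of $Y$ and satisfies $|\nu-\nu^a(x_0)\,dx|(B_r)=o(r^N)$. At such a point put $Q(r)=r^{-N-1}\int_{B_r}|F|$. By (3.4), $Q(r)\le o(1)(Q(2r)+1)$ as $r\to0$. Hence $Q(r)\to0$ along dyadic radii. Testing $\nu=-\operatorname{div}F$ with a rescaled bump function in $B_r$ gives $|\nu^a(x_0)|\le CQ(r)+o(1)$. The claim follows.

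*Step 3.* By (3.1), the claim applies to the pairs $(v,a(x,\nabla v))$ and $(\psi,a(x,\nabla\psi))$, with $\Theta=c\vartheta$. So both densities vanish a.e. on $\{\nabla v=\nabla\psi=0\}$.

The open set $\{\nabla\psi\ne0\}$ is a countable union of balls on each of which $|\nabla\psi|$ lies between two positive constants. On such a ball put $w=v-\psi$ and $F=a(x,\nabla v)-a(x,\nabla\psi)$. There $|\nabla v|+|\nabla\psi|$ is comparable to $1+|\nabla w|$. So (3.1) gives (3.3) with $\Theta(t)=c\,t\,\vartheta(1+t)/(1+t)$, for which
$$\min\{1,a_1\}\le t\Theta'(t)/\Theta(t)\le\max\{1,a_2\}.$$
Another application of the claim completes the proof. □

We now put $\beta_n(x,s):=\gamma_n(\omega_0(x,s))$ and introduce the penalized problem. Since $|\omega_0(x,s)|\le|s|$, we have $\beta_n(\cdot,v)\in L^{p'}(\Omega)$ for every $v\in V$.

**Problem 7** *Find $u_n\in V$ such that, with $\sigma_n=\beta_n(\cdot,u_n)$,*
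$$\mathcal E_{f,b}(u_n,v)\ge\int_\Omega\sigma_n(u_n-v)\qquad\text{for all }v\in V.\tag{3.6}$$

For the penalty (1.1) this is Problem 9 of [10]. Let $\Lambda_n\subset\Lambda$ be the set of controls for which Problem 7 has a solution. We call $(u_n,\sigma_n)\in V\times L^{p'}(\Omega)$ a *relaxed solution* if it satisfies (3.6) and
$$\beta_n(x,u_n-)\le\sigma_n\le\beta_n(x,u_n+)\quad\text{a.e.}$$
Variations with compact support show that then $\mathcal Au_n=f-\sigma_n$ in $\Omega$.

**Lemma 8** (i) *For every $n$ and every $(f,b)\in\Lambda$ there is exactly one relaxed solution. In particular, for $(f,b)\in\Lambda_n$ the solution $S_n(f,b)$ of Problem 7 is unique.*

(ii) *If $(f_n,b_n)\rightharpoonup(f,b)$ in $\Lambda$ and $(u_n,\sigma_n)$ is the relaxed solution for $\gamma_n$ and $(f_n,b_n)$, then $u_n\to S(f,b)$ in $V$.*

(iii) *For every $(f,b)\in\Lambda$, the distribution $f-\mathcal AS(f,b)$ is a Radon measure in $\Omega$.*

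***Proof*** (i) The functional $B(v)=\int_\Omega\int_0^{v(x)}\beta_n(x,s)\,ds\,dx$ is nonnegative, convex and continuous on $L^p(\Omega)$. Its subgradients at $v$ are the functions in $L^{p'}(\Omega)$ between $\beta_n(x,v-)$ and $\beta_n(x,v+)$. The variational inequality on $V$ with $\varphi+B$ in place of $\varphi$ has a unique solution $u_n$. By the sum and chain rules for subdifferentials [18, Chap. I], that inequality is equivalent to the existence of $\sigma_n$ as required. The equation $\mathcal Au_n=f-\sigma_n$ determines $\sigma_n$.

(ii) We adapt the argument of [10]. For $v\in K$ we have $\beta_n(\cdot,v)=0$, so
$$\sigma_n(u_n-v)\ge0\quad\text{a.e.}\tag{3.7}$$
Taking $v=0$ in (3.6) shows that $\|u_n\|_V$ and $\int\sigma_nu_n$ are bounded. For $t>0$ we have $\sigma_nu_n\ge t\min\{\gamma_n(t),|\gamma_n(-t)|\}$ on $\{|\omega_0(x,u_n)|>t\}$. Thus $\omega_0(\cdot,u_n)\to0$ in measure, and every weak cluster point $u$ of $(u_n)$ lies in $K$.

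By (3.6) and (3.7), $\mathcal E_{f_n,b_n}(u_n,v)\ge0$ for all $v\in K$. Take $v=u$. The compactness of $V\to L^p(\Omega)\times L^p(\Gamma_2)$ and the weak lower semicontinuity of $\varphi$ give $\limsup\langle Au_n,u_n-u\rangle\le0$ along the subsequence. Hence it converges strongly. Passing to the limit for each $v\in K$ gives $u=S(f,b)$.

(iii) Apply (ii) to the penalties $nT_1$ and the fixed control $(f,b)$. Then $\sigma_n\to f-\mathcal AS(f,b)$ as distributions, and $|\sigma_n|=\sigma_n\operatorname{sign}u_n$. Test the equation with $\zeta T_1(ku_n)$ and let $k\to\infty$. This gives
$$\int|\sigma_n|\zeta\le\int\big(|f|+|g(x,u_n)|\big)\zeta+\int|a(x,\nabla u_n)||\nabla\zeta|\le C(\zeta)$$
for every test function $\zeta$, and the assertion follows. □

For $(f,b)\in\Lambda$ and $u=S(f,b)$, we write
$$\Sigma:=f-\mathcal Au=\sigma\,dx+\Sigma^s,\qquad I^*:=\{u=u^*\},\qquad I_*:=\{u=u_*\}.$$
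The measure $\Sigma$ is the reaction $\mu-Z$ of Problem 1. We define the *contact density* by
$$\rho=\rho(f,b):=\sigma^+1_{I^*}-\sigma^-1_{I_*}.\tag{3.8}$$
For rough obstacles $\rho$ may differ from $\sigma$, see Example 20. By Lemma 6,
$$\sigma=f-\mathcal Au_*\quad\text{a.e. on }I_*,\qquad\text{if }u_*\text{ is regular}.\tag{3.9}$$

The next lemma is the main estimate. It measures how much the controls must oscillate if the penalty forces avoid an interval.

**Lemma 9** *In the situation of Lemma 8(ii), let $0<l\le r<\infty$, and assume that $\sigma_n\notin(l,r)$ a.e. for all large $n$ (no condition if $l=r$). Suppose that, along a subsequence,*
$$1_{\{\sigma_n>l\}}\rightharpoonup\theta\quad\text{and}\quad(f_n-f)1_{\{\sigma_n>l\}}\rightharpoonup w\qquad\text{in }L^{p'}(I^*).$$
*Then*
$$w\ge\theta(r-\sigma)\quad\text{and}\quad w\ge(1-\theta)(\sigma-l)\qquad\text{a.e. on }I^*.\tag{3.10}$$

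***Proof*** Let $u=S(f,b)$. For large $n$, the number $t_n:=\sup\{t\mid\gamma_n(t)\le l\}$ is finite and nonnegative, and $\gamma_n(t_n)\le l$ by $H(\gamma)$(i). Put
$$E_n:=\{u_n-u>t_n\}\cup\{\sigma_n>l\}.$$
Where $u_n-u<t_n$, we have $\sigma_n\le\beta_n(x,u^*+t_n)=\gamma_n(t_n)\le l$. Hence $E_n\subset\{u_n-u\ge t_n\}$. Where $u_n-u>t_n$, we have $\sigma_n\ge\beta_n(x,u)=0$, and even $\sigma_n>l$ at points of $I^*$. Therefore $E_n\cap I^*=\{\sigma_n>l\}\cap I^*$, and
$$\sigma_n\ge r1_{I^*}\ \text{ on }E_n,\qquad\sigma_n\le l\ \text{ on }\Omega\setminus E_n.\tag{3.11}$$
Along a further subsequence, $1_{E_n}$ converges weakly$^*$ in $L^\infty(\Omega)$ and $(f_n-f)1_{E_n}$ converges weakly in $L^{p'}(\Omega)$. The limits extend $\theta$ and $w$, and we keep these names.

We have
$$\mathcal Au_n-\mathcal Au=(f_n-f+\sigma-\sigma_n)\,dx+\Sigma^s.$$
Apply Lemma 5 to the pair $(u_n,u)$ with the set $E_n$, and to the pair $(u,u_n)$ with the set $\Omega\setminus E_n$. Since $u_n\to u$ in $V$, the corresponding $F$ and $G$ tend to zero in $L^1(\Omega)$. Using (3.11), we get
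$$\begin{aligned}
\int_{E_n}(f_n-f+\sigma-r1_{I^*})\zeta+\int\zeta\,d|\Sigma^s|&\ge o(1),\\
\int_{\Omega\setminus E_n}(f-f_n+l-\sigma)\zeta+\int\zeta\,d|\Sigma^s|&\ge o(1).
\end{aligned}$$
Note that $(f-f_n)1_{\Omega\setminus E_n}\rightharpoonup w$. Letting $n\to\infty$ and using (F2) gives (3.10). □

**Theorem 10** *Let $f_n\to f$ in $L^{p'}(\Omega)$ and $b_n\rightharpoonup b$ in $L^{p'}(\Gamma_2)$, and let $(u_n,\sigma_n)$ be the corresponding relaxed solutions. Then $\sigma_n\to\rho(f,b)$ in measure in $\Omega$.*

***Proof*** Apply Lemma 9 with $l=r=c>0$. Since $w=0$, every weak cluster point $\theta$ vanishes on $I^*\cap\{\sigma<c\}$ and equals $1$ on $I^*\cap\{\sigma>c\}$. Thus, for every $c>0$,
$$|I^*\cap\{\sigma<c<\sigma_n\}|+|I^*\cap\{\sigma_n\le c<\sigma\}|\to0.$$
If $\sigma^+\le M$ and $|\sigma_n^+-\sigma^+|>\eta$ at a point, then one of the finitely many multiples of $\eta$ in $(0,M+\eta]$ lies strictly between $\sigma$ and $\sigma_n$. Hence $\sigma_n^+\to\sigma^+$ in measure on $I^*$.

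The set $\{\sigma_n>0\}\setminus I^*$ is contained in $\{u_n-u\ge u^*-u>0\}$, whose measure tends to zero. So $\sigma_n^+\to\rho^+$ in measure in $\Omega$. By symmetry, $\sigma_n^-\to\rho^-$. □

It follows that the contact density can be changed without moving the state.

**Lemma 11** *Let $\rho=\rho(f,b)$, and let $\tilde\rho$ be measurable with $\tilde\rho\rho\ge0$ and $\tilde\rho=0$ on $\{\rho=0\}$. If $\tilde f:=f+\tilde\rho-\rho\in L^{p'}(\Omega)$, then $S(\tilde f,b)=S(f,b)$ and $\rho(\tilde f,b)=\tilde\rho$.*

***Proof*** Let $u=S(f,b)$ and $v\in K$. Pass to the limit in (3.6) for the fixed control $(f,b)$. By (3.7), Theorem 10 and Fatou's lemma,
$$\mathcal E_{f,b}(u,v)\ge\int_\Omega\rho(u-v),$$
where the integrand is nonnegative. Therefore
$$\mathcal E_{\tilde f,b}(u,v)=\mathcal E_{f,b}(u,v)+\int_\Omega(\tilde\rho-\rho)(u-v)\ge\int_\Omega\tilde\rho(u-v)\ge0,$$
and $u=S(\tilde f,b)$. The new reaction has density $\sigma+\tilde\rho-\rho$. This equals $\tilde\rho$ where $\rho\ne0$ and $\sigma$ elsewhere, so (3.8) gives the second assertion. □

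We can now identify the strong limit of the sets $\Lambda_n$. Put
$$\Lambda_R:=\{(f,b)\in\Lambda\mid\rho(f,b)\in R\text{ a.e. in }\Omega\}.$$

**Theorem 12** (i) *If $(f_n,b_n)\in\Lambda_n$ and $(f_n,b_n)\to(f,b)$ in $\Lambda$ along a subsequence, then $(f,b)\in\Lambda_R$.*

(ii) *Assume $H(1)$. For every $(f,b)\in\Lambda_R$ there are $f_n\to f$ in $L^{p'}(\Omega)$ with $(f_n,b)\in\Lambda_n$.*

***Proof*** (i) The forces $\sigma_n$ take values in $R_n$ and converge to $\rho(f,b)$ in measure. The conclusion follows from $H(\gamma)$(iii).

(ii) *Step 1.* Let $(\hat f,b)\in\Lambda$ be arbitrary, let $(u_n,\sigma_n)$ be its relaxed solutions, and put $e_n:=\sigma_n-\beta_n(\cdot,u_n)$. We claim that
$$(\hat f-e_n,b)\in\Lambda_n,\qquad S_n(\hat f-e_n,b)=u_n,\qquad|e_n|\le H,\tag{3.12}$$
with $H\in L^{p'}(\Omega)$ independent of $n$. The first two statements follow directly from (3.6).

By $H(\gamma)$(i), $\beta_n(x,u_n)$ lies between $0$ and $\sigma_n$. Moreover, $e_n>0$ is possible only where $u_n=u^*+t$ for one of the countably many $t\ge0$ with $\gamma_n(t+)>\gamma_n(t)$. If these jumps are uniformly bounded, so is $e_n^+$. Otherwise $u^*$ is regular. Then $\nabla u_n=\nabla u^*$ a.e. on $\{e_n>0\}$, and Lemma 6 gives, a.e. on this set,
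$$e_n\le\sigma_n=\hat f-\mathcal Au^*-\big(g(x,u_n)-g(x,u^*)\big)\le|\hat f-\mathcal Au^*|.$$
The bound for $e_n^-$ follows by symmetry.

*Step 2.* Let $(f,b)\in\Lambda_R$, $\rho=\rho(f,b)$ and $\eta>0$. Use Step 1 with $\hat f=f+\eta\operatorname{sign}\rho$. By Lemma 11 and Theorem 10, every subsequence has a further subsequence along which $\sigma_n\to\rho+\eta\operatorname{sign}\rho$ a.e. Fix a point of convergence at which $\rho\in R$.

If $\rho=0$, then $|e_n|\le|\sigma_n|\to0$. If $\rho>0$, choose $s_n$ with $\gamma_n(s_n)\to\rho$. For large $n$,
$$0<\gamma_n(s_n)<\sigma_n\le\gamma_n(\omega_0(x,u_n)+),$$
which forces $s_n\le\omega_0(x,u_n)$. Hence $\gamma_n(s_n)\le\beta_n(x,u_n)\le\sigma_n$, and $\limsup|e_n|\le\eta$. The case $\rho<0$ is symmetric.

By dominated convergence, $(|e_n|-\eta)^+\to0$ in $L^{p'}(\Omega)$. Thus
$$\limsup_{n\to\infty}\|\hat f-e_n-f\|_{L^{p'}(\Omega)}\le2\eta|\Omega|^{1/p'}.$$
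Since $\eta$ is arbitrary, the distance from $f$ to $\{f'\mid(f',b)\in\Lambda_n\}$ tends to zero. □

## 4 Limits of the penalized distributed-boundary optimal control problems

We consider costs of the following form, which includes Example 17 of [10].

$\underline{H(L)}$: $L(u,f,b)=L_0(u,b)+\int_\Omega j(x,f)$, where

(i) $L_0\colon V\times L^{p'}(\Gamma_2)\to\mathbb R$ is bounded below, continuous in $u$, and sequentially lower semicontinuous for strong convergence of $u$ and weak convergence of $b$, and $\inf_uL_0(u,b)\to\infty$ as $\|b\|\to\infty$;

(ii) $j$ is a Carathéodory function, convex in $y$, and $c|y|^{p'}-\alpha(x)\le j(x,y)\le C|y|^{p'}+\alpha(x)$ with $c>0$ and $\alpha\in L^1(\Omega)$.

Adding $\alpha$ to $j$, we may assume $j\ge0$ in the proofs. The original and the penalized control problems are as follows.

**Problem 13** *Minimize $J(f,b):=L(S(f,b),f,b)$ over $\Lambda$.*

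**Problem 14** *Minimize $J_n(f,b):=L(S_n(f,b),f,b)$ over $\Lambda_n$.*

We denote the infima by $m$ and $m_n$, and set $J_n=+\infty$ outside $\Lambda_n$. We do not assume that $m_n$ is attained.

For $y$ in the convex hull $\operatorname{conv}R$, let
$$l(y):=\max\big(R\cap(-\infty,y]\big),\qquad r(y):=\min\big(R\cap[y,\infty)\big),\qquad\tau(y):=\frac{y-l(y)}{r(y)-l(y)},$$
with $\tau(y):=0$ if $y\in R$. If $\rho=\rho(f,b)\in\operatorname{conv}R$ a.e., put
$$f^0:=f+l(\rho)-\rho,\qquad f^1:=f+r(\rho)-\rho,$$
so that $f=(1-\tau(\rho))f^0+\tau(\rho)f^1$, and define
$$J_R(f,b):=L_0(S(f,b),b)+\int_\Omega\Big[(1-\tau(\rho))\,j(x,f^0)+\tau(\rho)\,j(x,f^1)\Big].\tag{4.1}$$
For all other controls, set $J_R(f,b):=+\infty$. By convexity $J_R\ge J$, with equality on $\Lambda_R$.

Our main result states that $J_R$ is the sequential Γ-limit of $J_n$ for the weak topology of $\Lambda$.

**Theorem 15** *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(0)$, $H(\gamma)$ and $H(L)$.*

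(i) *If $(f_n,b_n)\rightharpoonup(f,b)$ in $\Lambda$, then $\liminf J_n(f_n,b_n)\ge J_R(f,b)$.*

(ii) *If $H(1)$ holds as well, then for every $(f,b)\in\Lambda$ there are $f_n\rightharpoonup f$ with $J_n(f_n,b)\to J_R(f,b)$.*

***Proof*** (i) Passing to a subsequence, we may assume that $J_n(f_n,b_n)$ converges to a finite limit, that $(f_n,b_n)\in\Lambda_n$, and that $f_n-f$ generates a Young measure $\pi_x$. Almost every $\pi_x$ has a finite first moment and mean zero. Let $\rho=\rho(f,b)$. By Lemma 8(ii), $H(L)$ and (F3), it suffices to show that, for a.e. $x$, we have $\rho(x)\in\operatorname{conv}R$ and
$$\int j(x,f+y)\,d\pi_x(y)\ge(1-\tau(\rho))\,j(x,f^0)+\tau(\rho)\,j(x,f^1).\tag{4.2}$$
Where $\rho\in R$, this is Jensen's inequality. By symmetry, it remains to treat the points where $\rho>0$ and $\rho\notin R$.

Let $0<l<c<r$ be rational numbers with $[l,r]\cap R=\emptyset$. For large $n$ we have $[l,r]\cap R_n=\emptyset$. Since $\sigma_n\in R_n$ a.e., Lemma 9 applies along a further subsequence. On the set $\{l<\rho<r\}\subset I^*$ we have $\sigma=\rho$. On this set, pass to the weak limit in
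$$(f_n-f+\rho-c)^+\ge(f_n-f+\rho-c)1_{\{\sigma_n>l\}}$$
to obtain $\int(y+\rho-c)^+d\pi_x(y)\ge w+\theta(\rho-c)$. Now add the two inequalities (3.10) with the weights $\frac{c-l}{r-l}$ and $\frac{r-c}{r-l}$. This gives
$$w\ge\theta(c-\rho)+\frac{(\rho-l)(r-c)}{r-l}.$$
The unknown $\theta$ cancels, and we get
$$\int(y+\rho-c)^+\,d\pi_x(y)\ge\frac{(\rho-l)(r-c)}{r-l}\qquad\text{a.e. on }\{l<\rho<r\}.\tag{4.3}$$
Fix $x$ outside the union of the countably many exceptional sets.

If $\rho(x)>\sup R$, fix $l$ between these two numbers. Letting first $r\to\infty$ and then $c\to\infty$ in (4.3) gives $0\ge\rho(x)-l$, a contradiction.

So $\rho(x)$ lies in a bounded gap $(l,r)$ of $R$, where now $l=l(\rho)\ge0$ and $r=r(\rho)$. By continuity, (4.3) holds at $x$ for these endpoints and all $c\in[l,r]$. Let $\ell_0$ and $\ell_1$ be supporting lines of the convex function $\Psi(y):=j(x,f-\rho+y)$ at $l$ and at $r$. For some $d\ge0$ and $c\in[l,r]$,
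$$\Psi\ge\max\{\ell_0,\ell_1\}=\ell_0+d\,(\,\cdot-c)^+,$$
with equality at $l$ and at $r$. Hence, by (4.3),
$$\int\Psi(y+\rho)\,d\pi_x(y)\ge\ell_0(\rho)+d\,\tau(\rho)(r-c)=(1-\tau(\rho))\Psi(l)+\tau(\rho)\Psi(r).$$
This is (4.2).

(ii) If $J_R(f,b)=\infty$, take $f_n=f$ and use (i). Otherwise, for $i\in\mathbb N$, divide $\Omega$ into countably many measurable sets $Q$ of diameter less than $1/i$, on each of which $f^0$ and $f^1$ are bounded. On each $Q$, apply (F4) with the weight $\tau(\rho)$ and
$$H=\big(f^1-f^0,\ j(x,f^1)-j(x,f^0)\big).$$
Define $\hat f_i=f^1$ on the resulting set $E$, and $\hat f_i=f^0$ on $Q\setminus E$.

Then $\int_\Omega j(x,\hat f_i)$ equals the integral in (4.1), so $(\hat f_i)$ is bounded in $L^{p'}(\Omega)$. Also $\int_Q(\hat f_i-f)=0$ for every $Q$, so testing with Lipschitz functions shows that $\hat f_i\rightharpoonup f$. Since $0\in R$, the functions $l(\rho)$ and $r(\rho)$ satisfy the sign conditions of Lemma 11. That lemma gives
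$$S(\hat f_i,b)=S(f,b),\qquad(\hat f_i,b)\in\Lambda_R,\qquad J(\hat f_i,b)=J_R(f,b).$$

By Theorem 12(ii), for each $i$ there are $(f_{i,n},b)\in\Lambda_n$ with $f_{i,n}\to\hat f_i$ strongly. By Lemma 8(ii) and $H(L)$, $J_n(f_{i,n},b)\to J_R(f,b)$. Choose $i(n)\to\infty$ so slowly that $\|f_{i(n),n}-\hat f_{i(n)}\|_{L^{p'}}\to0$ and $J_n(f_{i(n),n},b)\to J_R(f,b)$. Then $f_n:=f_{i(n),n}$ has the required properties. □

The set $\Lambda_R$ need not be weakly closed. Nevertheless, $J$ attains its minimum there, and this minimum is the limit of the penalized values.

**Theorem 16** *Assume all hypotheses of Theorem 15, including $H(1)$.*

(i) *We have*
$$\lim_{n\to\infty}m_n=\min_\Lambda J_R=\min_{\Lambda_R}J=:m_R,$$
*and both minima are attained.*

(ii) *Every sequence $(f_n,b_n)\in\Lambda_n$ with $J_n(f_n,b_n)-m_n\to0$ has a subsequence that converges weakly to a minimizer $(f,b)$ of $J_R$. Along it, $S_n(f_n,b_n)\to S(f,b)$ in $V$. Moreover, $S(f,b)$ is the state of a minimizer of $J$ over $\Lambda_R$.*

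(iii) *We have $m_n\to m$ if and only if Problem 13 has a solution in $\Lambda_R$. This is the case if $R=\mathbb R$.*

***Proof*** By (3.12) and Lemma 8(ii), the sequence $(m_n)$ is bounded. By $H(L)$, a sequence as in (ii) is therefore bounded in $\Lambda$. Consider any weakly convergent subsequence, with limit $(f,b)$. Along it, Theorem 15 gives
$$J_R(f,b)\le\liminf m_n\le\limsup m_n\le J_R(f',b')\qquad\text{for all }(f',b')\in\Lambda.$$
Hence $(f,b)$ minimizes $J_R$, and the whole sequence $(m_n)$ converges to $\min J_R<\infty$. The states converge by Lemma 8(ii).

For such a minimizer, put $\tilde f=f^0$ where $j(x,f^0)\le j(x,f^1)$, and $\tilde f=f^1$ elsewhere. Then $\int_\Omega j(x,\tilde f)$ is at most the integral in (4.1), so $\tilde f\in L^{p'}(\Omega)$. By Lemma 11, $(\tilde f,b)\in\Lambda_R$ and $S(\tilde f,b)=S(f,b)$. Thus $J(\tilde f,b)\le\min J_R$. Since $J=J_R$ on $\Lambda_R$, this proves (i) and (ii). Assertion (iii) follows from (i). □

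The next example shows that the minimal values detect every point missing from $R$.

***Example 17*** Let $a$ be any map satisfying $H(a)$, let $h>0$ be a constant, and take
$$\Gamma_1=\Gamma,\quad u_*=0,\quad u^*=1,\quad g(x,s)=|s|^{p-2}s+h,\quad L=\frac1p\int_\Omega|\nabla u|^p+\frac1{p'}\int_\Omega|f|^{p'}.$$
Both obstacles are regular. We claim that
$$m=0,\qquad\lim_{n\to\infty}m_n=\frac{|\Omega|}{p'}\operatorname{dist}(-h,R)^{p'}.\tag{4.4}$$

Put $d=\operatorname{dist}(-h,R)\le h$. For $y\le0$, the constant control $f=h+y$ has state $0$ and contact density $y$. The choice $y=-h$ gives $m=0$. Choosing for $y$ a point of $R$ nearest to $-h$ gives $m_R\le|\Omega|d^{p'}/p'$.

Conversely, let $f\in\Lambda_R$ have state $u$. On $\{u=0\}$, (3.9) gives $\rho=-(f-h)^-$. So a.e. on this set either $f-h\in R$ or $f\ge h$, and in both cases $|f|\ge d$. Next take $v=u-T_k(u)$ in Problem 2, divide by $k$, and let $k\to0$. This gives $\int_{\{u>0\}}f\ge h|\{u>0\}|$. By Jensen's inequality, $\int_{\{u>0\}}|f|^{p'}\ge d^{p'}|\{u>0\}|$, and (4.4) follows.

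The reflected example detects $\operatorname{dist}(h,R)$. So the limits of the minimal values determine $R$. In particular, *$m_n\to m$ for all data satisfying the hypotheses of Theorem 16 if and only if $R=\mathbb R$.*

We now specialize to the power penalty.

**Corollary 18** *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(0)$ and $H(L)$. Let $\gamma_n=\gamma_{\lambda_n,\varepsilon_n}$ be given by (1.1), where $\lambda_n\to\infty$, $(\varepsilon_n)$ is bounded, and*
$$2\lambda_n\varepsilon_n^{1/\delta}\to\kappa\in[0,\infty].$$
*If $\kappa=\infty$, assume that $u_*$ is regular. Then Theorems 15 and 16 hold with $R=(-\infty,-\kappa]\cup[0,\infty)$, the first interval being empty if $\kappa=\infty$. Write $m(\kappa)$ for $m_R$.*

(i) *If $\kappa=0$, then $J_R=J$.*

(ii) *If $0<\kappa<\infty$, $p=2$ and $j(x,y)=y^2/2$, then*
$$J_R=J+\frac12\int_\Omega\rho^-(\kappa-\rho^-)^+.$$

(iii) *If $\kappa=\infty$, then $J_R(f,b)=J(f,b)$ when $\mathcal AS(f,b)\le f$ as distributions in $\Omega_{u_*}$, and $J_R(f,b)=+\infty$ otherwise.*

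(iv) *If $u_*$ is regular, $h:=\mathcal Au_*$ and $j(x,y)=|y|^{p'}/p'$, then*
$$0\le m(\kappa)-m\le\frac1{p'}\int_\Omega\min\{h^+,(\kappa-h)^+\}^{p'}.$$
*The upper bound is attained in Example 17. Moreover, $m(\kappa)=m(\infty)$ if $\kappa\ge2h$ a.e.*

***Proof*** The range of $\gamma_n$ is $(-\infty,-2\lambda_n\varepsilon_n^{1/\delta})\cup[0,\infty)$, and its only jump is $\gamma_n(0)-\gamma_n(0-)=2\lambda_n\varepsilon_n^{1/\delta}$. So $H(\gamma)$ and $H(1)$ hold. Assertions (i) and (ii) follow from (4.1).

(iii) We must show that $\rho\ge0$ a.e. if and only if $\Sigma\ge0$ in $\Omega_{u_*}$. The "if" part follows from (3.8). For the converse, it suffices to prove the following inequality of Lewy–Stampacchia type:
$$\Sigma\ge-\rho^-\,dx\quad\text{in }\Omega_{u_*}.\tag{4.5}$$
Let $(u_n,\sigma_n)$ be the solutions for the penalties $nT_1$ and the fixed control $(f,b)$. Apply Lemma 5 in $\Omega_{u_*}$ to the pair $(u_*,u_n)$ and the set $E_n=\{u_n<u_*\}$. Since $g$ is nondecreasing and $\sigma_n\ge0$ outside $E_n$,
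$$\int\sigma_n\zeta\ge-\int_{E_n}(f-\mathcal Au_*)^-\zeta-\int_{E_n}|a(x,\nabla u_*)-a(x,\nabla u_n)||\nabla\zeta|.$$
We have $u_n\to u=S(f,b)$ in $V$, $|E_n\setminus I_*|\to0$, and $\nabla u=\nabla u_*$ a.e. on $I_*$. Hence the last integral tends to zero, and $\Sigma\ge-(f-\mathcal Au_*)^-1_{I_*}\,dx$. By (3.9), this is (4.5).

(iv) Let $(f,b)\in\Lambda$. On $D=\{\rho<0\}$ we have $\rho=f-h$ by (3.9). On $D$, let $\tilde\rho$ be the largest point of $R\cap(-\infty,0]$ nearest to $-h$. Elsewhere let $\tilde\rho=\rho$. The control $\tilde f$ of Lemma 11 equals $h+\tilde\rho$ on $D$. At points of $D$ with $h\le0$, we have $|\tilde f|=|h|\le|f|$. At points of $D$ with $h>0$, we have $|\tilde f|=\min\{h,(\kappa-h)^+\}$. Since $(\tilde f,b)\in\Lambda_R$ has the same state as $(f,b)$, the estimate follows. Equality in Example 17 is (4.4).

Finally, let $\kappa$ be finite with $\kappa\ge2h$ a.e., and let $(f,b)\in\Lambda_R$. On $D$ we have $f\le h-\kappa\le-|h|$. So the choice $\tilde\rho=\rho^+$, which replaces $f$ by $h$ on $D$, does not increase the cost. This gives $m(\infty)\le m(\kappa)$. The opposite inequality follows from the inclusion of the admissible sets. □

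In case (iii), the multiplier $Z$ of Problem 1 disappears in $\Omega_{u_*}$, while the inequality $u\ge u_*$ remains. The lower obstacle has thus become a state constraint there. It may still exert a force on $\Gamma_2\cup\Gamma_3$ and on the null set $\Omega\setminus\Omega_{u_*}$.

***Remark 19*** In [10] the parameter $\varepsilon$ is fixed, so $\kappa=\infty$. Lemma 8 of [10] states that the penalty is continuous, but it jumps at the lower obstacle. With the $p$-Laplacian and $N\ge3$, the data of Example 17 satisfy all hypotheses of [10]. For $f=0$ and $2\lambda\varepsilon^{1/\delta}\ge h$, the unique relaxed solution is $(0,-h)$, whereas the penalty vanishes at $u=0$. So the penalized problem has no solution, contrary to Theorem 10(i) of [10]. By (4.4), the penalized minimal values tend to $|\Omega|h^{p'}/p'$ rather than to $m=0$, contrary to Theorem 20 of [10].

Convergence to the original problem is restored by letting $\lambda\varepsilon^{1/\delta}\to0$. It is also restored by multiplying the term $\varepsilon^{1/\delta}$ in (1.1) by $\chi(t)$, which makes the penalty continuous.

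We close by showing that $H(1)$ cannot be omitted from Theorems 15(ii) and 16, even for the power penalty.

***Example 20*** In Example 17 take $\Omega=(0,1)^N$, $p=2$, $a(x,\xi)=\xi$ and $h=1$, and use (1.1) with $\varepsilon=\delta=1$. We change only the lower obstacle.

Put $\lambda_0=1$. Given $\lambda_{n-1}$, choose a smooth function $\psi_n=\psi_n(x_1)$ such that

- $-1\le\psi_n\le-1/n$, and $\psi_n(i/n)=-1/n$ for $i=0,\dots,n$;
- $\psi_n=-1$ outside a subset of $\Omega$ of measure at most $2^{-n}\lambda_{n-1}^{-4}$.

Then put $\lambda_n=\lambda_{n-1}+1+\|\psi_n''\|_\infty$. Let $u_*=\sup_n\psi_n$ and $\Psi_n=\max_{i\le n}\psi_i$. We have $-\Delta\Psi_n\le\lambda_n-1$, and $u_*=\Psi_n$ outside a set $W_n$ with $|W_n|\le\lambda_n^{-4}$. In particular, $u_*<0$ a.e.

Every $v\in K$ has a representative that is continuous on almost every line parallel to the $x_1$-axis. The inequalities $v\ge\psi_n$ therefore force $v\ge0$. So $K$ and $S$ are the same as in Example 17, and $m=0$. But now $I_*$ is a null set for every control. For $f=0$, for instance, $\sigma=-1$ and $\rho=0$. Since $R=[0,\infty)$, we get $J_R=J$ and $\min J_R=0$.

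Suppose that $m_n\to0$ along a subsequence. Then there are solutions $u_n\to0$ in $V$ of Problem 7 with controls $f_n\to0$ in $L^2(\Omega)$. From
$$-\Delta u_n+u_n+1+\sigma_n=f_n$$
we get $\sigma_n\to-1$ as distributions. On the other hand,
$$-\Delta(\Psi_n-u_n)\le\lambda_n+\sigma_n+u_n-f_n.$$
Test this with $T_1(k(\Psi_n-u_n)^+)\in H^1_0(\Omega)$ and let $k\to\infty$. Since $\sigma_n\le-2\lambda_n$ on $E_n=\{u_n<\Psi_n\}$,
$$\frac12\int_{E_n}\sigma_n^-\le\int_{E_n}(\sigma_n^--\lambda_n)\le\int_\Omega(|u_n|+|f_n|)\to0.$$
Moreover,
$$\int_{W_n}\sigma_n^-\le\lambda_n\big\|3+|u_n|\big\|_{L^2(\Omega)}|W_n|^{1/2}\to0,$$
and $\sigma_n\ge0$ outside $E_n\cup W_n$. Thus $\sigma_n^-\to0$ in $L^1(\Omega)$, which contradicts $\sigma_n\to-1$. Hence $\liminf m_n>0=\min J_R$.
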